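# Sharp Global Convergence Thresholds for Surrogate Likelihood Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

The surrogate likelihood of Jordan, Lee and Yang replaces the global loss by the loss on one machine plus a linear correction. Iterating it gives an algorithm with no tuning parameter. We ask how representative the local samples must be for this algorithm to converge from every initial value, however badly conditioned the convex loss may be. Suppose that each local Hessian is within a factor $1\pm\delta$ of the global Hessian at every parameter value. The exact threshold is $\delta=\sqrt2-1$ when one machine does all the minimizations, and $\delta=1/3$ when the machines take turns. When the solutions of $k\ge4$ machines are averaged in a generalized linear model, it is $\delta=1/(k+1)$. Below each threshold we determine the worst-case geometric rate, and above it we construct logistic regressions on which the iteration cycles. As a consequence we obtain the critical constant step size of the Bregman proximal gradient method. We also give an i.i.d. example in which a single machine converges globally while averaging cycles.

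## 1. Introduction

When can a subsample stand in for the curvature of a whole dataset? The communication-efficient surrogate likelihood (CSL) of Jordan, Lee and Yang (2016) rests on this substitution; see also Wang et al. (2016). One machine, which we call the *host*, receives the global gradient at the current estimate. It adds a linear term to its own loss so that the two gradients agree, and minimizes the result. Repeating this step gives their iterative local estimation algorithm. In a regular model with $n$ observations per machine, they show that each round multiplies the error by $O_p(n^{-1/2})$ once the estimate is good. They also suggest ensemble versions that combine several machines.

Their analysis attributes the fast convergence to the closeness of two Hessians, which invites a global question. If the host's Hessian is within one percent of the global Hessian everywhere, must the iteration converge? It is not a descent method, because the host can overshoot wherever it underestimates the curvature. Its Jacobian has small eigenvalues, but the norm in which the Jacobian is small can change arbitrarily from one iterate to the next.

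Earlier work avoids this difficulty in two ways. Fan, Guo and Wang (2019) prove contraction of the unmodified iteration, with or without averaging, when the largest Hessian error over a region is below the smallest curvature over that region. This condition deteriorates when the curvature varies across directions or parameter values. The other approach changes the algorithm, by adding damping, a proximal term or a line search (Shamir, Srebro and Zhang, 2014; Fan, Guo and Wang, 2019; Yuan and Li, 2019; Hendrikx et al., 2020). To our knowledge, convergence of the unmodified iteration under the relative condition

$$(1-\delta)\nabla^2\mathcal L_N(\theta)\preceq\nabla^2\mathcal L_j(\theta)\preceq(1+\delta)\nabla^2\mathcal L_N(\theta)\quad\text{for all }j\text{ and }\theta \tag{1}$$

alone has not been established for any $\delta>0$. Here $\mathcal L_j$ is the loss on machine $j$ and $\mathcal L_N$ is the global loss.

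In this paper we determine how large $\delta$ may be, for three ways of using $k$ machines.

| Scheme | Sufficient for least squares | Exact global threshold |
|---|---|---|
| Fixed host | $\delta<1/2$ | $\sqrt2-1$ |
| Rotating host | $\delta<1/2$ | $1/3$ |
| Averaging (generalized linear models, $k\ge4$) | $\delta<1/\sqrt2$ | $1/(k+1)$ |

Our rates involve no dimension, condition number or Lipschitz constant, and they allow any convex penalty or constraint. All three thresholds are attained by logistic regression. The ranking suggested by least squares is reversed: averaging is the most tolerant scheme for quadratic losses and the least tolerant in general.

The fixed-host iteration is a Bregman proximal gradient method, as Shamir, Srebro and Zhang (2014) observed. For an objective that is $L$-smooth and $\mu$-strongly convex relative to a kernel, this method converges for step sizes up to $1/L$ (Lu, Freund and Nesterov, 2018). Bauschke, Bolte and Teboulle (2017) allow steps below $(1+s)/L$, where $s$ is a symmetry coefficient of the kernel that is often zero. Recent work obtains other steps by adapting them along the run (Ou, Latafat and Themelis, 2025; Kunstner et al., 2026). We show that for arbitrary kernels the critical constant step is $\min\{2/L,\,1/(L-\mu)\}$. Our examples borrow two ideas. Dragomir et al. (2019) found that worst cases for Bregman methods are smoothed piecewise linear functions, and Lessard, Recht and Packard (2016) used a cycle to refute a prediction based on quadratics.

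Section 2 defines the three schemes. Section 3 presents the convergence theorem, its sharpness and its consequences, and Section 4 discusses what remains open. The proofs are in the appendices.

## 2. Background and problem formulation

### 2.1 Local losses and surrogates

There are $N=nk$ observations on $k\ge 2$ machines. Let $\mathcal L_j$ be the average loss on machine $j$, and let $\mathcal L_N=k^{-1}\sum_j\mathcal L_j$. The target is a minimizer $\widehat\theta$ of $\mathcal L_N+\mathcal R$ over $\Theta\subseteq\mathbb R^d$, where $\mathcal R$ is a penalty, possibly zero. We measure progress by the excess loss

$$\Delta(\theta)=(\mathcal L_N+\mathcal R)(\theta)-(\mathcal L_N+\mathcal R)(\widehat\theta).$$

Given an *anchor* $\bar\theta\in\Theta$, the CSL estimator of machine $j$ is

$$\widetilde\theta_j\in\arg\min_{\theta\in\Theta}\big\{\mathcal L_j(\theta)+\mathcal R(\theta)-\langle\theta,\nabla\mathcal L_j(\bar\theta)-\nabla\mathcal L_N(\bar\theta)\rangle\big\}. \tag{2}$$

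We write $D_j(\theta,\theta')=\mathcal L_j(\theta)-\mathcal L_j(\theta')-\langle\nabla\mathcal L_j(\theta'),\theta-\theta'\rangle$ for the Bregman divergence of $\mathcal L_j$, and $D_N$ for that of $\mathcal L_N$.

### 2.2 Three iterative schemes

Each scheme sets $\bar\theta=\theta^{(t)}$ and obtains $\theta^{(t+1)}$ from (2).

- **Fixed host:** $\theta^{(t+1)}=\widetilde\theta_1$. This is the algorithm of Jordan, Lee and Yang with exact minimization.
- **Rotating host:** $\theta^{(t+1)}=\widetilde\theta_j$, where $j$ is chosen in each round by an arbitrary rule.
- **Averaging:** $\theta^{(t+1)}=k^{-1}\sum_j\widetilde\theta_j$. This is the DANE algorithm of Shamir, Srebro and Zhang with unit step and no proximal term.

A *run* is an infinite sequence generated by one of these schemes, with ties broken arbitrarily. Runs exist from every initial value when $\Theta$ is compact and the objectives in (2) are continuous.

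**Example (Least squares).** Suppose there is no penalty or constraint, and the Hessians are constant positive definite matrices $H_j$ with mean $H$. Put $K_j=H^{-1/2}H_jH^{-1/2}$. A step on machine $j$ multiplies $H^{1/2}(\theta-\widehat\theta)$ by $I-K_j^{-1}$, whose norm under (1) is at most $\delta/(1-\delta)$. For averaging, the bounds $2I-K_j\preceq K_j^{-1}\preceq(2I-K_j)/(1-\delta^2)$ give the factor $\delta^2/(1-\delta^2)$. This yields the middle column of the table.

## 3. Main results and their consequences

### 3.1 Global convergence

Our first assumption makes the problem convex and well posed.

**Assumption GA (Convexity).** The set $\Theta$ and the function $\mathcal R:\Theta\to\mathbb R$ are convex. Each $\mathcal L_j$ is convex and differentiable on an open convex set containing $\Theta$. The function $\mathcal L_N+\mathcal R$ attains its minimum on $\Theta$ and has bounded sublevel sets.

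The second is a version of (1) that separates underestimation of curvature from overestimation. Condition (1) implies it with $\alpha=\beta=\delta$.

**Assumption GB (Relative curvature).** For some $\alpha\in(0,1)$ and $\beta>0$, every machine satisfies $(1-\alpha)D_N\le D_j\le(1+\beta)D_N$ on $\Theta\times\Theta$.

The third is used only for averaging. It covers generalized linear models with convex loss.

**Assumption GC (Linear predictors).** We have $\mathcal L_N(\theta)=\sum_i\phi_i(\langle x_i,\theta\rangle)$ for convex differentiable functions $\phi_i:\mathbb R\to\mathbb R$.

To each scheme we attach the constants $p$, $q$ and $\rho=p+q$ in the following table.

| Scheme | $p$ | $q$ | $\rho$ when $\alpha=\beta=\delta$ |
|---|---|---|---|
| Fixed host | $\beta/(1+\beta)$ | $\alpha/(1-\alpha)$ | $2\delta/(1-\delta^2)$ |
| Rotating host | $\beta/(1-\alpha)$ | $\alpha/(1-\alpha)$ | $2\delta/(1-\delta)$ |
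| Averaging | $0$ | $k\alpha/(1-\alpha)$ | $k\delta/(1-\delta)$ |

Solving $\rho=1$ gives the three thresholds. We measure the initial error by the Frank–Wolfe gap

$$G(\bar\theta)=\sup_{\theta\in\Theta}\big\{\langle\nabla\mathcal L_N(\bar\theta),\bar\theta-\theta\rangle+\mathcal R(\bar\theta)-\mathcal R(\theta)\big\}.$$

Without a penalty, this is at most $\|\nabla\mathcal L_N(\bar\theta)\|_2\operatorname{diam}(\Theta)$.

**Theorem 3.1.** *Suppose that Assumptions GA and GB hold, together with GC in the case of averaging. If $\rho<1$, then every run satisfies*

$$\Delta(\theta^{(t)})\le\frac{\rho^t}{1-\rho}\,G(\theta^{(0)})\qquad\text{for all }t\ge1.$$

*Even when $G(\theta^{(0)})=\infty$, every run satisfies $\Delta(\theta^{(t)})=O(\rho^t)$.*

The usual analysis of Bregman methods follows the single number $D_1(\widehat\theta,\theta^{(t)})$. An overshoot, however, is governed by $D_1(\theta^{(t+1)},\theta^{(t)})$. We therefore follow the whole function $D_1(\cdot,\theta^{(t)})$, and bound it by a fixed multiple of $\Delta$ plus a constant. Each round multiplies that constant by $\rho$.

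**Example (Grouped data).** Suppose that every distinct observation $z$ occurs on the host. Let $w(z)$ be its global frequency divided by its frequency on the host. For every convex loss, $(\min w)D_1\le D_N\le(\max w)D_1$. Hence the fixed-host iteration converges whenever

$$\max_zw(z)-\min_zw(z)<1,$$

a condition that does not mention the model. For a canonical generalized linear model only the covariate frequencies matter, since the responses enter the loss through linear terms.

### 3.2 Sharpness

In the next two theorems, fix $\alpha\in(0,1)$ and $\beta>0$. For the two single-host schemes, the number of machines is part of the construction. For averaging, it can be any $k\ge2+2\alpha/\beta$. All examples are unpenalized logistic regressions that satisfy GA, GB and GC.

The first result shows that $\rho$ is the exact worst-case rate.

**Theorem 3.2.** *For each scheme and each $T\ge1$, there is an example on a simplex $\Theta$, and an initial value, such that*

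$$\Delta(\theta^{(T)})>\frac\alpha3\,\rho^{T-1}G(\theta^{(0)}).$$

With a single host, the excess loss therefore shrinks by a factor of order $\delta$ per round in the worst case, compared with $\delta^2$ for least squares. At $\rho=1$ there is no uniform rate. Beyond this point, convergence fails on a single dataset.

**Theorem 3.3.** *Suppose that $\rho>1$.*

*(a) For the fixed host, and for hosts rotating in cyclic order, there is an example on $\Theta=\mathbb R^2$, with offsets and a unique maximum likelihood estimator, that has a nonconstant periodic run.*

*(b) For averaging, there is an example on a simplex with $2k$ vertices that has a run of period two.*

*In each case, $\Delta(\theta^{(t)})\not\to0$ for all initial values in a nonempty relatively open subset of $\Theta$.*

For instance, when $\sqrt2-1<\delta<1/2$, the maximum likelihood estimator in (a) is locally attracting for the fixed host, and yet the iteration can cycle. Two parameters are necessary for this. On $\Theta=\mathbb R$ with no penalty, each round multiplies $|\mathcal L_1'(\theta)-\mathcal L_1'(\widehat\theta)|$ by at most $\max\{p,q\}<1$.

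### 3.3 Step sizes for the Bregman proximal gradient method

Let $f$ and $h$ be convex differentiable functions whose divergences satisfy $\mu D_h\le D_f\le LD_h$ on $\Theta\times\Theta$, where $0<\mu<L$. Suppose that GA holds with $f$ and $h$ in place of the global and local losses. Consider the iteration

$$\theta^{(t+1)}\in\arg\min_{\theta\in\Theta}\big\{\langle\nabla f(\theta^{(t)}),\theta\rangle+\mathcal R(\theta)+\gamma^{-1}D_h(\theta,\theta^{(t)})\big\}.$$

**Corollary 3.4.** *Let $\gamma^*=\min\{2/L,\,1/(L-\mu)\}$. If $0<\gamma<\gamma^*$, then $f+\mathcal R$ converges geometrically to its minimum along every run. For each $\gamma>\gamma^*$, convergence fails for some smooth strictly convex pair $(f,h)$ in dimension at most two.*

Thus the Euclidean range $\gamma<2/L$ is valid for all kernels exactly when $L\le2\mu$.

### 3.4 Randomly split data

We now return to i.i.d. observations. The relative condition is most useful when the curvature varies widely, as in logistic regression with a strong signal.

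**Corollary 3.5.** *Consider logistic regression with i.i.d. $\mathcal N(0,\Sigma)$ covariates, $\Sigma\succ0$, and arbitrary binary responses. Let $\Theta$ be a closed convex subset of $\{\theta:\theta^T\Sigma\theta\le B^2\}$, where $B\ge1$, and let $\mathcal R$ be continuous and convex. There is a universal constant $C$ with the following property. If $\delta\in(0,1)$ and*

$$n\ge C\delta^{-2}Bd\log N,$$

*then (1) holds on $\Theta$ with probability at least $1-1/N$. On this event, if $\delta<1/3$, both single-host schemes converge from every initial value with $\rho\le3\delta$.*

For comparison, take $\Sigma=I$. The smallest curvature over the ball is of order $B^{-3}$, while the Hessian error at the origin is of order $\sqrt{d/n}$. A condition that compares these two quantities requires $n\gtrsim B^6d$. The scale $Bd$ is the one that Chardon, Lerasle and Mourtada (2024) identify for the maximum likelihood estimator itself, and our proof uses the same anisotropy of the Hessian.

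For averaging, even $\delta\to0$ under a random split is not enough.

**Theorem 3.6.** *For each integer $m$, let $n=\lceil m^{5/2}\rceil$ and $k=m^3$. There are logistic regressions on a simplex with $2m$ vertices, with i.i.d. observations, for which the following holds with probability tending to one as $m\to\infty$. Both single-host schemes converge from every initial value with $\rho=O(m^{-1/5})$, while averaging has an attracting cycle of period two.*

## 4. Discussion

Relative closeness of the Hessians suffices for global convergence of the surrogate likelihood iteration. The mismatch that can be tolerated decreases as more machines take part in the minimization. These are worst-case statements. Our examples have large, specially chosen covariates, and we do not suggest that cycles are common in practice. When $\alpha$ is known, damping the fixed-host step by $1-\alpha$ remains a safe choice at any level of mismatch.

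Several questions remain. We have not determined the threshold for averaging when $k\in\{2,3\}$, or whether every individual run converges when $\rho=1$. The threshold $1/3$ protects against every order of hosts, and a uniformly random order may tolerate more.

## Appendix A. Proofs of main results

### A.1 Proof of Theorem 3.1

Consider one round, with anchor $\bar\theta$ and output $\theta^+$. Up to an additive constant, the objective in (2) equals

$$S_j(\theta)=\Delta(\theta)+D_j(\theta,\bar\theta)-D_N(\theta,\bar\theta).$$

Let $J$ be the set of machines that minimize in this round. Let $S$ and $s$ be the averages over $j\in J$ of $S_j$ and $S_j(\widetilde\theta_j)$, respectively. For the fixed host, the rotating host and averaging, in that order, define

$$V=D_1,\qquad V=(1-\alpha)D_N,\qquad V=\frac{1-\alpha}{k}D_N.$$

In each case $V\ge0$ and $(1-p)V\le D_N$. The following lemma is proved in Appendix B.1.

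**Lemma A.1.** *For all $\theta\in\Theta$ and $j\in J$,*

$$S_j(\theta)\ge\Delta(\theta)-qV(\theta,\bar\theta),\qquad S(\theta)\le\Delta(\theta)+pV(\theta,\bar\theta),\qquad V(\theta,\theta^+)\le S(\theta)-s.$$

Suppose that for some finite $\lambda,w\ge0$,

$$V(\theta,\bar\theta)\le\lambda\Delta(\theta)+w\qquad\text{for all }\theta\in\Theta. \tag{3}$$

The last two inequalities of the lemma give

$$V(\theta,\theta^+)\le(1+p\lambda)\Delta(\theta)+pw-s. \tag{4}$$

Now suppose also that $1/(1-p)\le\lambda<1/q$. This range is nonempty because $\rho<1$. Apply the first inequality of the lemma at $\widetilde\theta_j$ and average over $J$. By (3) and the convexity of $\Delta$,

$$s\ge(1-q\lambda)\Delta(\theta^+)-qw.$$

Since $1+p\lambda\le\lambda$, substitution in (4) yields

$$V(\theta,\theta^+)+(1-q\lambda)\Delta(\theta^+)\le\lambda\Delta(\theta)+\rho w. \tag{5}$$

Hence (3) holds at the next anchor with $\rho w$ in place of $w$. Taking $\theta=\widehat\theta$ in (5) also gives $\Delta(\theta^+)\le\rho w/(1-q\lambda)$.

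To start the induction, use the identity

$$D_N(\theta,\bar\theta)=\Delta(\theta)-\Delta(\bar\theta)+\langle\nabla\mathcal L_N(\bar\theta),\bar\theta-\theta\rangle+\mathcal R(\bar\theta)-\mathcal R(\theta). \tag{6}$$

It shows that (3) holds at $\theta^{(0)}$ with $\lambda=1/(1-p)$ and $w=G(\theta^{(0)})/(1-p)$. For this choice $1-q\lambda=(1-\rho)/(1-p)$, and the first claim follows.

For the second claim, convexity and bounded sublevel sets give $\|\theta\|_2\le C(1+\Delta(\theta))$ on $\Theta$. The convex function $\mathcal R$ has an affine minorant. By (6), inequality (3) therefore holds at $\theta^{(0)}$ with some finite $(\lambda_0,w_0)$. By (4), it holds at $\theta^{(t)}$ with some finite $w_t$ and with $\lambda_t=1+p\lambda_{t-1}$. Since $\lambda_t\to1/(1-p)$, it eventually holds with a fixed $\lambda\in(1/(1-p),1/q)$. From that round on, (5) applies. ∎

For the single-host schemes, this proof does not use the relation $\mathcal L_N=k^{-1}\sum_j\mathcal L_j$.

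### A.2 Proof of Theorem 3.2

We first describe the form of all our examples. Let $\phi(x)=\log(1+e^x)$, $\sigma=\phi'$ and $\phi_M(x)=\phi(Mx)/M$. An example consists of affine *patterns* $\ell_i$, masses $\nu_i>0$, response rates $\tau_i\in[0,1]$, and weights $\omega_{ji}\in[1-\alpha,1+\beta]$ with $k^{-1}\sum_j\omega_{ji}=1$. The losses are

$$\mathcal L_j(\theta)=\sum_i\omega_{ji}\nu_i\big\{\phi_M(\ell_i(\theta))-\tau_i\ell_i(\theta)\big\}. \tag{7}$$

They satisfy GB and GC.

When the masses, rates and weights are rational, (7) comes from a finite dataset. Give machine $j$ a number of observations proportional to $\omega_{ji}\nu_i$ with linear predictor $M\ell_i(\theta)$, and give a fraction $\tau_i$ of them response one. Equalize the sample sizes with observations whose predictor is zero. The logistic losses then equal (7), up to a common factor and additive constants. Our constructions need only strict inequalities, so we may decrease $\alpha$ and $\beta$ slightly to rational values, preserving $k\ge2+2\alpha/\beta$.

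Unless stated otherwise, we prescribe the weight of each pattern on at most two machines. The other machines receive equal weights that make the average one. These weights are $1+O(1/k)$, so they are admissible for large $k$.

In this subsection $\Theta$ is a probability simplex and all $\tau_i=0$. The patterns are linear and are specified by their values at the vertices. A pattern is *active* at $\theta$ if it is positive there. The next lemma is proved in Appendix B.2.

**Lemma A.2.** *Let $e$ be a vertex and $\bar\theta\in\Theta$, and suppose that no pattern vanishes at either point. Put*

$$g=\sum_{i\text{ active at }e}\omega_{ji}\nu_i\ell_i-\sum_{i\text{ active at }\bar\theta}(\omega_{ji}-1)\nu_i\ell_i.$$

*Suppose that $g(e)<g(e')$ for every other vertex $e'$. Then for each sufficiently large $M$, the vertex $e$ is the unique solution of (2) for all anchors in a neighborhood of $\bar\theta$.*

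Fix $r\in(0,\rho)$ and a small $\epsilon>0$.

**Single host.** Take vertices $e_0,\dots,e_T$. For $0\le t<T$, define patterns $a_t$ and $b_t$ by

$$a_t(e_t)=b_t(e_t)=\epsilon,\qquad b_t(e_{t+1})=-r^t,\qquad a_t(e_{t'})=-r^t\quad(t'\ge t+2),$$

with all remaining values equal to $-\epsilon$. Their masses and weights are as follows.

- *Fixed host.* The host gives $a_t$ weight $1+\beta$ and $b_t$ weight $1-\alpha$. Each mass is the reciprocal of this weight.
- *Rotating host.* Machine $t$ computes $\theta^{(t)}$, and both masses are $1/(1-\alpha)$. For $t\ge1$, machine $t$ gives both patterns weight $1-\alpha$. Machine $t+1$ gives $a_t$ weight $1+\beta$ and $b_t$ weight $1-\alpha$.

Add a pattern $c$ with mass and weights one, equal to $qr^{T-1}/2$ at $e_T$ and to $\epsilon$ at the other vertices.

For the anchor $e_t$ and the vertex $e_{t+1}$, both schemes give

$$g=a_{t+1}+b_{t+1}-pa_t+qb_t+c,$$

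where $a_T=b_T=0$. Up to $O(\epsilon)$, the function $g-c$ equals $0$ at $e_0,\dots,e_t$, equals $-qr^t$ at $e_{t+1}$, and equals $(p-r)r^t$ at later vertices. We have $p-r>-q$. The term $c$ raises only the value at $e_T$, which remains negative when $t+1=T$. By Lemma A.2, for small $\epsilon$ and large $M$ the run from $e_0$ is $e_0,e_1,\dots,e_T$.

**Averaging.** Take vertices $e_{t,l}$ for $0\le t\le T$ and $1\le l\le k$. Call $t$ the *level* of $e_{t,l}$, and let $\bar e_t$ be the barycenter of level $t$. For $t<T$ and $1\le a,l\le k$, define

$$b_{t,a,l}(e_{t,a})=k\epsilon,\qquad b_{t,a,l}(e_{t+1,l})=-r^t, \tag{8}$$

with all remaining values equal to $-\epsilon$. This pattern has mass $1/(1-\alpha)$, and weight $1-\alpha$ on machines $a$ and $l$. Its other weights are $1+2\alpha/(k-2)$ if $a\ne l$, and $1+\alpha/(k-1)$ if $a=l$. Both are at most $1+\beta$. Add $c$ as before, with value $qr^{T-1}/2$ throughout level $T$.

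At $\bar e_t$, the patterns $b_{t,a,l}$ equal $\epsilon/k$ and all other $b$-patterns are negative. At $e_{t+1,j}$, the active $b$-patterns are $b_{t+1,j,l}$ for $1\le l\le k$. Apply Lemma A.2 to machine $j$ with these two points. Up to $O(\epsilon)$, the function $g-c$ takes the values

$$-qr^t\ \text{ at }e_{t+1,j},\qquad \frac{qr^t}{k-1}\ \text{ at }e_{t+1,l}\ (l\ne j),\qquad -r^{t+1}\ \text{ on level }t+2,$$

and vanishes at the other vertices. Since $r<\rho=q$, machine $j$ returns $e_{t+1,j}$. The run from $\bar e_0$ is therefore $\bar e_0,\dots,\bar e_T$.

**Conclusion.** Let $M\to\infty$ and then $\epsilon\to0$. In both constructions $\mathcal L_N(\theta^{(0)})=o(1)$, while the pattern $c$ gives $\mathcal L_N(\theta^{(T)})\ge qr^{T-1}/2$. The global gradient at $\theta^{(0)}$, viewed as a linear function, is $o(1)$ at $\theta^{(0)}$ and at least $-q/\alpha-o(1)$ at every vertex. Hence

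$$\Delta(\theta^{(T)})\ge\tfrac12qr^{T-1}-o(1),\qquad G(\theta^{(0)})\le q/\alpha+o(1).$$

Choosing $r$ close to $\rho$ proves the theorem. ∎

### A.3 Proof of Theorem 3.3

**Part (b).** Use (8) with $r=1$ and two levels indexed modulo two, and omit $c$. Since $q>1$, the same calculation shows that averaging maps a neighborhood of $\bar e_0$ to $\bar e_1$, and a neighborhood of $\bar e_1$ to $\bar e_0$. Neither point minimizes $\mathcal L_N$, because a global minimizer solves (2) when it is used as the anchor.

**Part (a).** Write $\theta=(y,z)$. The coordinate $z$ will act as a clock that selects one of several nearly parallel walls at $y\approx0$. The force on the selected wall grows from round to round until the iterate overshoots to a floor at $y\approx-1$. The floor then resets the clock.

Since $p+q>1$ and $q>0$, we can choose a large even $T$ with

$$q(1+p+\dots+p^{T-2})>1. \tag{9}$$

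Let $\Psi(z)=\phi(z)-z/2$. Its derivative $\psi$ is an odd increasing bijection from $\mathbb R$ onto $(-1/2,1/2)$. Put $M=\eta^{-2}$, where $1/\eta$ is a large integer. With $z_0=0$, and with constants $\Lambda,\kappa,z_1,\dots,z_{T-1}$ chosen below, define the walls and the floor by

$$W_i(\theta)=\Lambda\phi_M\big(y+\eta(2z_iz-z_i^2)\big)\quad(0\le i<T),\qquad U(\theta)=\Lambda\phi_M(-1-y-\kappa z).$$

The global loss is

$$\mathcal L_N(\theta)=\Psi(z)-y+\sum_iW_i(\theta)+U(\theta).$$

It has the form (7), since the term $-y$ arises from giving wall $0$ the response rate $1/\Lambda$. For $\Lambda>1$ it is strictly convex and coercive, so GA holds.

Number the rounds $1,\dots,T$ cyclically. Up to an affine function, the loss of the host in round $t$ is

$$F_t=c_t\Psi+\sum_i\omega_{t,i}W_i+U.$$

Wall $0$ and the floor have weight one on every machine. Fix a rational $\epsilon$ with $0<\epsilon<\min\{\alpha,\beta,1/3\}$, and choose the other weights as follows.

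- *Fixed host.* Set $c_t=1+\epsilon$. Walls $1,\dots,T-2$ have weight $1+\beta$, and wall $T-1$ has weight $1-\alpha$.
- *Rotating host.* Take $k=T$ and $c_t=1+(-1)^t\epsilon$. Set $\omega_{t,t}=1-\alpha$ for $t\le T-1$, $\omega_{t+1,t}=1+\beta$ for $t\le T-2$, and $\omega_{T,T-1}=1-\alpha$.

Complete the weights as in Appendix A.2. In both cases, $(\omega_{t+1,t}-1)/\omega_{t,t}$ equals $p$ for $1\le t\le T-2$, and equals $-q$ for $t=T-1$.

Round $t$ minimizes $F_t(y,z)-uy-vz$. The *tilt* $(u,v)$ is determined by the anchor $\bar\theta=(\bar y,\bar z)$ through

$$(u,v)=\big(1,\ (c_t-1)\psi(\bar z)\big)+\sum_i(\omega_{t,i}-1)\nabla W_i(\bar\theta). \tag{10}$$

Let $\Phi_t^\eta$ be the map from the tilt in round $t$ to the tilt in round $t+1$. Put $\zeta_t=(c_{t+1}-1)/c_t$, so that $0<|\zeta_t|<1$. We will compare $\Phi_t^\eta$ with the affine map

$$\Phi_t(u,v)=\begin{cases}(1+pu,\ \zeta_tv),&t\le T-2,\\ (1-qu,\ \zeta_tv),&t=T-1,\\ (1,\ \zeta_t(v-\kappa u)),&t=T.\end{cases}$$

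The linear part of $\Phi_T\circ\dots\circ\Phi_1$ is triangular, with eigenvalues $0$ and $\prod_t\zeta_t$. Hence these maps have a unique periodic orbit $(u_t,v_t)$. On it, $u_t=1+p+\dots+p^{t-1}>0$ for $t<T$, and $u_T<0$ by (9). Moreover,

$$v_1=-\kappa\zeta_Tu_T\Big/\Big(1-\prod_t\zeta_t\Big).$$

Thus for $\kappa>0$ every $v_t$ is nonzero and of order $\kappa$.

We now choose the constants, none of which depends on $\eta$. Take $\kappa>0$ so small that

$$z_t=\psi^{-1}(v_t/c_t)\quad(1\le t<T),\qquad z_T=\psi^{-1}\big((v_T-\kappa u_T)/c_T\big)$$

are defined and satisfy $\kappa|z_t|<1/2$. For $1\le t\le T-2$ we have $\psi(z_{t+1})=(1-1/c_{t+1})\psi(z_t)$. It follows that $|z_1|>\dots>|z_{T-1}|>0$, so $z_0,\dots,z_{T-1}$ are distinct. Finally, take an integer $\Lambda>2\max_t|u_t|/(1-\alpha)$. The next lemma is proved in Appendix B.3.

**Lemma A.3.** *Each $(u_t,v_t)$ has a compact neighborhood on which $\Phi_t^\eta$ is defined and continuous for small $\eta$, and on which $\Phi_t^\eta\to\Phi_t$ uniformly as $\eta\to0$. For small $\eta$ and tilts in this neighborhood, the minimizer has $|y|<1/8$ if $t<T$, and $y<-1/4$ if $t=T$.*

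The composition $\Phi_T\circ\dots\circ\Phi_1$ is a strict contraction in some norm. Choose a closed ball around $(u_1,v_1)$ in that norm, so small that it and its successive images lie in the interiors of the neighborhoods in the lemma. For small $\eta$, the continuous map $\Phi_T^\eta\circ\dots\circ\Phi_1^\eta$ sends this ball into its interior. Brouwer's theorem gives a fixed point, and hence a periodic run.

The initial values whose first tilt lies in the interior of the ball form an open set, and this set contains a point of the periodic run. From any such initial value, the iterates visit both $\{|y|<1/8\}$ and $\{y<-1/4\}$ in every period. They therefore do not converge. Since $\mathcal L_N$ is coercive and has a unique minimizer, $\Delta(\theta^{(t)})\not\to0$. ∎

### A.4 Proof of Corollary 3.4

The method is the fixed-host iteration with $\mathcal L_N=f$ and $\mathcal L_1=h/\gamma$. If $1/L<\gamma<1/\mu$, then GB for the host is equivalent to the hypothesis on $(f,h)$, with $1-\alpha=1/(\gamma L)$ and $1+\beta=1/(\gamma\mu)$. In this case $\rho=\gamma(L-\mu)$.

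If $\gamma\le1/L$, we may let $\alpha\to0$, so that $\rho\to1-\gamma\mu$. If $\gamma\ge1/\mu$, we may let $\beta\to0$, so that $\rho\to\gamma L-1$. Thus Theorem 3.1 applies whenever $\gamma<\gamma^*$.

If $\gamma>2/L$, the method diverges for $h(\theta)=\theta^2/2$ and $f=Lh$. If $1/(L-\mu)<\gamma\le2/L$, then $1/L<\gamma<1/\mu$ and $\rho>1$, so Theorem 3.3(a) supplies the example. ∎

### A.5 Proof of Corollary 3.5

By a linear change of variables, assume that $\Sigma=I$. Below, $c$ and $C$ denote universal constants. The following lemma is proved in Appendix B.4.

**Lemma A.4.** *Let $x\sim\mathcal N(0,I)$, $\|\theta\|_2\le B$ and $v\ne0$. Put $X=\phi''(x^T\theta)(x^Tv)^2$. Then $\mathbb E(X/\mathbb EX)^m\le m!\,C^mB^{m-1}$ for all integers $m\ge2$.*

Let $\epsilon=\delta/10$ and $H(\theta)=\mathbb E\nabla^2\mathcal L_j(\theta)$. By the moment form of Bernstein's inequality (Boucheron, Lugosi and Massart, 2013, Theorem 2.10), the average of $n$ copies of $X$ is within a factor $1\pm\epsilon$ of its mean, except with probability $2e^{-cn\epsilon^2/B}$. Apply this with $H(\theta)^{1/2}v$ ranging over a $1/4$-net of the unit sphere. For fixed $j$ and $\theta$, we obtain

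$$(1-2\epsilon)H(\theta)\preceq\nabla^2\mathcal L_j(\theta)\preceq(1+2\epsilon)H(\theta), \tag{11}$$

except with probability $2\cdot9^de^{-cn\epsilon^2/B}$.

With probability at least $1-1/(2N)$, every covariate has norm at most $K=\sqrt d+\sqrt{2\log(2N^2)}$. Take an $(\epsilon/K)$-net of the ball of radius $B$, with at most $(3BK/\epsilon)^d$ points. The sample size condition implies $B,d,\delta^{-1}\le N$, so this number is at most $N^{Cd}$. If the constant in that condition is large enough, (11) holds for all machines and net points with probability at least $1-1/(2N)$.

The function $\log\phi''$ is $1$-Lipschitz. Moving $\theta$ to its nearest net point therefore changes every empirical Hessian by a factor between $e^{-\epsilon}$ and $e^{\epsilon}$. Since $\nabla^2\mathcal L_N$ is the average of the local Hessians, each local Hessian and the global Hessian agree within the factor $e^{2\epsilon}(1+2\epsilon)/(1-2\epsilon)\le1+\delta$. This proves (1), and the last claim follows from Theorem 3.1. ∎

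### A.6 Proof of Theorem 3.6

Use the patterns (8) with $r=1$, two levels indexed modulo two, and $1\le a,l\le m$. Each observation picks one of these $2m^2$ patterns uniformly and has response zero. Let $n_{ji}$ be the count of pattern $i$ on machine $j$. Its mean is $n_0=n/(2m^2)\sim\sqrt m/2$. Put $Y_{jtl}=\sum_an_{j,(t,a,l)}$, and let $\bar Y_{tl}$ be its average over the machines.

We claim that the following events have probability tending to one.

1. Every $n_{ji}$ is within a factor $1\pm m^{-1/5}$ of $n_0$.
2. The numbers $\bar Y_{tl}$ are distinct, and each is within $1/4$ of $mn_0$.
3. For every $j$ and $t$, we have $\min_lY_{jtl}\le mn_0-3n_0$.
4. For every $t$ and $l$, some machine $j$ has $l$ as the unique minimizer of $Y_{jt\cdot}$.

Event 1 follows from Chernoff's bound, since each count fails with probability at most $2e^{-cm^{1/10}}$.

For event 2, we have $\operatorname{Var}\bar Y_{tl}=O(m^{-3/2})$, so Chebyshev's inequality gives the stated accuracy. The totals $k\bar Y_{tl}$ are of order $m^{9/2}$. Conditionally on the sum of two totals, each is binomial with success probability $1/2$, so they coincide with probability $O(m^{-9/4})$. There are only $O(m^2)$ pairs.

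For event 3, note that $n_0=o(\sqrt{mn_0})$. By the central limit theorem, each $Y_{jtl}$ is at most $mn_0-3n_0$ with probability at least $1/3$. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so all $m$ of them exceed this level with probability at most $(2/3)^m$. A union bound over $j$ and $t$ finishes this case.

For event 4, symmetry shows that $l$ is a minimizer on a given machine with probability at least $1/m$. Discard the event, of probability $o(1/m)$, that one of that machine's $2m$ counts $Y_{jt'l'}$ differs from its mean by more than ten percent. Now move one observation from group $(t,l)$ to a fixed group of the other level. This operation is injective on count vectors, makes $l$ the unique minimizer, and multiplies the multinomial probability by at least $1/2$. Hence each machine succeeds with probability at least $1/(3m)$, independently of the others. A union bound over $t$ and $l$ proves the claim.

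On event 1, GB holds with $\alpha=\beta=O(m^{-1/5})$, and Theorem 3.1 gives the assertion about single hosts.

For averaging, apply Lemma A.2 with $\nu_i=k^{-1}\sum_jn_{ji}$ and $\omega_{ji}=n_{ji}/\nu_i$. Take an anchor at which the patterns of level $t$ are positive and the others negative, and a candidate vertex of level $t+1$. Up to $O(\epsilon)$,

$$g(e_{t+1,l})=Y_{jtl}-\bar Y_{tl},\qquad g(e_{t,l})\ge-2n_0.$$

By event 2, the values $Y_{jtl}-\bar Y_{tl}$ are distinct. By events 2 and 3, the smallest is below $-2n_0$. Machine $j$ therefore returns the corresponding vertex of level $t+1$, which does not depend on the anchor.

By events 2 and 4, every vertex of level $t+1$ is returned by some machine. At the average of the returned vertices, every pattern of level $t+1$ is thus at least $\epsilon/k$, and the other patterns are negative. The two averages obtained for $t=0,1$ consequently form an attracting cycle. For each $m$ there are finitely many tables of counts, so $\epsilon$ and $M$ can be chosen before the data are drawn. ∎

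## Appendix B. Proofs of the auxiliary results

### B.1 Proof of Lemma A.1

Assumption GB gives

$$-\alpha D_N\le D_j-D_N\le\beta D_N,\qquad -\frac{\alpha}{1-\alpha}D_1\le D_1-D_N\le\frac{\beta}{1+\beta}D_1.$$

Together with the identity $S=\Delta$ for averaging, these bounds prove the first two inequalities.

For the third we use the three-point inequality of Chen and Teboulle (1993), whose proof we recall. Write $S_j=\mathcal L_j+Q$, where $Q$ is convex. Optimality of $\widetilde\theta_j$ along the segment towards $\theta$ gives $\langle\nabla\mathcal L_j(\widetilde\theta_j),\theta-\widetilde\theta_j\rangle+Q(\theta)-Q(\widetilde\theta_j)\ge0$. Equivalently,

$$D_j(\theta,\widetilde\theta_j)\le S_j(\theta)-S_j(\widetilde\theta_j). \tag{12}$$

For a single host we have $V\le D_j$, so (12) completes the proof.

For averaging, consider one summand $\phi_i$ in GC. Its divergence between the points $a$ and $b$ is $\int_b^a\{\phi_i'(x)-\phi_i'(b)\}\,dx$. As a function of $b$, this is nonnegative, nonincreasing for $b\le a$, and nondecreasing for $b\ge a$. Its value at an average of points is therefore at most the largest of its values at those points, and hence at most their sum. Summing over $i$ gives

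$$D_N(\theta,\theta^+)\le\sum_{j=1}^kD_N(\theta,\widetilde\theta_j).$$

Multiply by $(1-\alpha)/k$, and apply GB and (12). ∎

### B.2 Proof of Lemma A.2

The gradient at $e$ of the objective in (2), viewed as a linear function, is

$$\sum_i\nu_i\big\{\omega_{ji}\sigma(M\ell_i(e))-(\omega_{ji}-1)\sigma(M\ell_i(\bar\theta))\big\}\ell_i.$$

It tends to $g$ as $M\to\infty$, and it is continuous in $\bar\theta$. For large $M$ and nearby anchors, it is therefore uniquely minimized over the simplex at $e$. The claim follows because a convex function lies above its tangent plane. ∎

### B.3 Proof of Lemma A.3

Choose the neighborhoods small enough to preserve the strict inequalities used below. By compactness, it suffices to consider a sequence $\eta\to0$ and tilts converging to a point $(u,v)$ of the neighborhood. The objectives converge locally uniformly to

$$c_t\Psi(z)+\Lambda\Big(\sum_i\omega_{t,i}\Big)y_++\Lambda(-1-y-\kappa z)_+-uy-vz. \tag{13}$$

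If (13) has a unique minimizer, then the minimizers of the objectives eventually exist and converge to it. This follows from convexity, by comparing the values on a small sphere around that minimizer with the value at its center.

**Case $t<T$.** Here $0<u<(1-\alpha)\Lambda/2$. Without the floor term, (13) is uniquely minimized at $(0,\psi^{-1}(v/c_t))$. The floor term is nonnegative and vanishes near this point, so this point is also the unique minimizer of (13).

Let $\ell_i=y+\eta(2z_iz-z_i^2)$ and $\pi_i=\Lambda\sigma(M\ell_i)$, evaluated at the actual minimizer. Then $\nabla W_i=\pi_i(1,2\eta z_i)$. Since $\nabla U\to0$, stationarity in $y$ gives $\sum_i\omega_{t,i}\pi_i\to u$. In particular $\pi_t<\Lambda/2$ eventually, which means that $\ell_t<0$.

The limit of $z$ is strictly closer to $z_t$ than to any other $z_i$. For $i\ne t$ and some $c>0$, we therefore have

$$\ell_i<\ell_i-\ell_t=\eta\{(z-z_t)^2-(z-z_i)^2\}\le-c\eta.$$

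Since $M\eta\to\infty$, it follows that $\pi_i\to0$ for $i\ne t$, and hence that $\pi_t\to u/\omega_{t,t}$. Substituting these limits in (10) for round $t+1$ gives $\Phi_t(u,v)$.

**Case $t=T$.** Here $-\Lambda<u<0$. Put $x=-1-y-\kappa z$. Without the wall term, (13) equals

$$\Lambda x_++ux+c_T\Psi(z)-(v-\kappa u)z+u.$$

Its unique minimizer has $x=0$ and $c_T\psi(z)=v-\kappa u$. At this point $y<-1/2$, so the nonnegative wall term vanishes, and the point is the unique minimizer of (13). All $\pi_i$ tend to zero, and (10) gives $\Phi_T(u,v)$.

The bounds on $y$ follow from the limits found in the two cases. Finally, $F_t$ has a positive definite Hessian, so the minimizer depends continuously on the tilt by the inverse function theorem. ∎

### B.4 Proof of Lemma A.4

Write $x^T\theta=\|\theta\|_2\,\xi$ and $x^Tv=v_1\xi+v_2\xi'$, where $\xi$ and $\xi'$ are independent standard normal variables. Put $b=\max\{1,\|\theta\|_2\}$ and $A=v_1^2/b^2+v_2^2$. We use the bounds $e^{-|a|}/4\le\phi''(a)\le e^{-|a|}$.

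The cross term in $\mathbb EX$ vanishes. Restricting the other two terms to $|\xi|\le1/b$ gives $\mathbb EX\ge cA/b$.

If $\|\theta\|_2\ge1$, bounding the normal density by $1/2$ gives

$$\mathbb E\big[\phi''(b\xi)^m\xi^{2m}\big]\le\frac{(2m)!}{(mb)^{2m+1}}\le\frac{4^m}{b^{2m+1}},\qquad \mathbb E\big[\phi''(b\xi)^m\big]\le\frac1b.$$

Combine these with $\mathbb E\xi'^{2m}\le2^mm!$ and $(x^Tv)^{2m}\le4^m\{(v_1\xi)^{2m}+(v_2\xi')^{2m}\}$. We obtain $\mathbb EX^m\le m!\,C^mA^m/b$. If $\|\theta\|_2<1$, the same bound follows from $\phi''\le1$. Dividing by $(\mathbb EX)^m$ and using $b\le B$ proves the lemma. ∎
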